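\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}

\title{Sparse Quadratic Programs Via Roots of Polynomials That Are Hard to Evaluate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shu bounded the value of a sparse quadratically constrained quadratic program from below by the largest root of a linear combination of principal minors. He also found a solution meeting this bound, given an oracle that evaluates the combination at every symmetric matrix. That evaluation is NP-hard already when one variable must be chosen from each of several groups. We show that, for stable polynomials, evaluations at diagonal matrices suffice. For each fixed $\eps>0$, and a constraint matrix of bounded condition number, a randomized polynomial time algorithm reaches $1-\eps$ times the root. This covers sparse principal component analysis with partition, covering and spanning tree constraints. Some loss is unavoidable, as meeting the root exactly is NP-hard. We also answer a question of Shu by showing that partition matroids can have exponential multiaffine rank.
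\end{abstract}

\maketitle

\section{Introduction}
\subsection{Problem Setup}
Let $\Delta$ be a family of $k$-element subsets of $[n]$, where $k\ge1$ and $n\ge2$. Let $A_0$ and $A_1$ be real symmetric matrices with $A_1\succ0$. We study the sparse quadratically constrained quadratic program
\begin{equation}\label{eq:qcqp}
\max_{S\in\Delta}\val(S),\qquad
\val(S)=\max\{x\tp A_0x:\ x\tp A_1x=1,\ \supp(x)\subseteq S\}.
\tag{QCQP$_\Delta$}
\end{equation}
When $A_1=I$, this is sparse principal component analysis (sparse PCA) with supports restricted to $\Delta$. Shu \cite{Shu} approached \eqref{eq:qcqp} through the following polynomials, in which $X|_S$ is the principal submatrix of $X$ indexed by $S$.

\begin{defi}
An \emph{LPM polynomial} with support $\Delta$ is a polynomial $p(X)=\sum_{S\in\Delta}a_S\det(X|_S)$ with all $a_S>0$. We call $p$ \emph{stable} if
\[
h(y)=p(\Diag(y))=\sum_{S\in\Delta}a_S\prod_{i\in S}y_i
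\]
is stable, meaning that it does not vanish when every $y_i$ has positive imaginary part. We write $p=p_h$, and we let $\eta_p$ be the largest real root of $p(tA_1-A_0)$.
\end{defi}

Shu proved that the value of \eqref{eq:qcqp} is at least $\eta_p$. His main theorem \cite[Theorem 3.1]{Shu} finds $S\in\Delta$ with $\val(S)\ge\eta_p$ in polynomial time, provided that $p$ can be evaluated exactly at every symmetric matrix. This is possible when $p$ is the sum of all $k\times k$ principal minors. He left open how to treat other families, such as the sets that meet each of a growing number of groups. For many such families $h$ is easy to evaluate although $p$ is not.

The same obstacle arises in the method of interlacing families of Marcus, Spielman and Srivastava \cite{MSS}, which Anari and Oveis Gharan \cite{AO} extended to all stable $h$. The work closest to ours is that of Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS}. They estimate largest roots from leading coefficients, and use this to round an interlacing family of depth $n$ in time $2^{\tilde O(n^{1/3})}$. Their goal is a solution below the root, but a search guided by root estimates can be run in either direction. We know of no faster published method for our problem. They also observe that Markov chain estimates are in general worth only $O(\log n)$ exact coefficients, which is too few to follow the root through $n$ steps, and they suggest tracking a better conditioned quantity.

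Two recent developments are related. There are now polynomial time algorithms for the Kadison--Singer problem \cite{EJ,JSS,Kat}. These keep eigenvalues below a universal bound, whereas we need an eigenvalue above the root of the given instance. Chen and Liu \cite{CL} gave an approximation scheme for mixed discriminants of positive semidefinite (PSD) matrices. The matrix $tA_1-A_0$ is in general indefinite near $t=\eta_p$, so the terms of $p$ have both signs there.

Our main result is that diagonal evaluations are enough.

\begin{theorem}\label{thm:main}
Let $p$ be a stable LPM polynomial with support $\Delta$. Let $A_0\succeq0$ and $A_1\succ0$, and suppose we are given $0<\eps\le\frac12$ and
\[
\kappa\ge\frac{\lambda_{\max}(A_1)}{\min_{S\in\Delta}\lambda_{\min}(A_1|_S)}.
\]
There is a randomized algorithm that evaluates $p$ only at diagonal matrices and, with probability at least $2/3$, returns $S\in\Delta$ with
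\[
\val(S)\ge(1-\eps)\eta_p.
\]
It uses $n^{O((\kappa/\eps)^{15})}$ arithmetic operations and evaluations.
\end{theorem}

For sparse PCA we have $\kappa=1$, so the running time is polynomial for each fixed $\eps$, on every input. If $A_0$ is indefinite and $A_0+cA_1\succeq0$, then applying the theorem to $A_0+cA_1$ gives $\val(S)\ge\eta_p-\eps(\eta_p+c)$. As in \cite{Shu}, we count operations in exact real arithmetic, and we allow the extraction of roots.

\subsection{Contributions}
Theorem \ref{thm:main} has two ingredients.

The first is a score that can be computed from $O_\eps(\log n)$ power sums of the roots, and that can be preserved through every step of a greedy selection. It is built from sums of inverse powers of the distances from the roots to a fixed point. Such sums are familiar as barrier functions \cite{BSS,ALO}. A high power is needed to detect a single large root, but high powers respond nonlinearly to a greedy step. We assign a threshold to each power and work with the \emph{smallest} power that reaches its threshold. The smaller powers then bound the nonlinear terms.

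The second is a Markov chain that estimates these power sums in polynomial time. It samples the terms of $p(I+xA)$ for $A\succeq0$ and small $x>0$, all of which are nonnegative. Its rapid mixing follows from interlacing.

We also show that meeting $\eta_p$ exactly is NP-hard for partition matroids (Theorem \ref{thm:hard}), and that their multiaffine rank is not polynomially bounded (Theorem \ref{thm:rank}).

The weaker oracle comes at a price. Shu's theorem is deterministic and exact, and it needs neither stability nor a bound on $\kappa$, so it is preferable whenever its oracle is available. Our exponent is far too large for practical use, and we have not optimized it.

\subsection{Paper Layout}
Section \ref{sec:stable} collects the properties of stable LPM polynomials that we need, and reduces Theorem \ref{thm:main} to sparse PCA. Section \ref{sec:alg} presents the algorithm and its guarantees. Section \ref{sec:supports} gives applications and states the lower bounds. Sections \ref{sec:proofalg}, \ref{sec:estimate} and \ref{sec:proofhard} contain the deferred proofs, and Section \ref{sec:future} poses some questions.

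\section{Stable LPM Polynomials}\label{sec:stable}
Let $h$ be a nonzero homogeneous multiaffine stable polynomial with nonnegative coefficients. We use the following known facts.
\begin{enumerate}
\item[(F1)] The polynomials $\partial_ih$ and $h|_{y_i=0}$ are stable or zero \cite{Wag}. Also, $\partial_ih\,\partial_jh\ge h\,\partial_i\partial_jh$ at all real points \cite{Bra}.
\item[(F2)] We have $p_h(X)\ne0$ for every complex symmetric $X$ with positive definite imaginary part \cite[Theorem 2.1]{BKSSS}.
\item[(F3)] The connected component $\HH$ of $I$ in the set of real symmetric $X$ with $p_h(X)\neq0$ is an open convex cone. If $B\succ0$ and $C$ is symmetric, then $p_h(tB-C)$ is real-rooted, and $tB-C\in\HH$ exactly when $t$ exceeds its largest root. This follows from (F2) and \cite{Gar}.
\end{enumerate}

A \emph{Pick function} will mean a rational function
\begin{equation}\label{eq:pick}
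s(t)=\alpha t+\beta-\sum_\rho\frac{c_\rho}{t-\rho},\qquad \alpha,c_\rho\ge0,\quad \beta,\rho\in\R.
\end{equation}
It is classical that these are exactly the real rational functions with nonnegative imaginary part in the upper half plane. The zeros and poles of a nonconstant Pick function are real and alternate.

\begin{defi}
An \emph{instance} is a pair $(h,A)$, where $h$ is as above and $A\succeq0$ is indexed by the set $E$ of variables that occur in $h$. Rows of variables that no longer occur are always discarded. The \emph{degree} $r$ of the instance is that of $h$. Its \emph{roots} are the roots of $g(t)=p_h(tI-A)$, and $\eta$ is the largest one (with $\eta=0$ if $r=0$).
\end{defi}

The polynomial $g$ has degree $r$ and positive leading coefficient. Its roots are real by (F3). They are nonnegative because $p_h(tI+A)>0$ for $t>0$.

\begin{lemma}\label{lem:split}
Let $(h,A)$ be an instance and let $i\in E$. Let $B$ be $A$ without row and column $i$, and let $v$ be column $i$ of $A$ without its diagonal entry. Put $q(t)=p_{\partial_ih}(tI-B)$. Write $g=g^++g^-$, where $g^+$ collects the terms with $i\in S$. Then there is a function $f(t)=\sum_\rho c_\rho/(t-\rho)$, with $c_\rho\ge0$ and $\rho$ ranging over the roots of $q$, such that
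\begin{equation}\label{eq:rankone}
p_{\partial_ih}(tI-B+yvv\tp)=q(t)\,(1+yf(t)).
\end{equation}
Moreover,
\[
s^+=g^+/q=t-A_{ii}-f(t),\qquad s^-=g^-/q,\qquad s=g/q=s^++s^-
\]
are Pick functions, and the roots of $q$ interlace those of $g$.
\end{lemma}
\begin{proof}
Determinants are affine along rank one directions. So the left side of \eqref{eq:rankone} equals $q+yd$, for a polynomial $d$ of smaller degree than $q$. By (F2), it is nonzero when $t$ and $y$ lie in the upper half plane. Replacing $y$ by $-1/y$ shows that $y\ne d(t)/q(t)$ there. Hence $-d/q$ is a Pick function that vanishes at infinity, and we take $f=d/q$.

Taking the Schur complement of entry $(i,i)$ in each term of $g^+$ gives
\[
g^+=(t-A_{ii})\,p_{\partial_ih}\Big(tI-B-\frac{vv\tp}{t-A_{ii}}\Big)=(t-A_{ii}-f)\,q.
\]
At the block diagonal matrix with blocks $tI-B$ and $y$, the value of $p_h$ is $g^-+yq$. So (F2) shows that $s^-$ is a Pick function. Finally, $s$ is a Pick function with $\alpha\ge1$. Its zeros alternate with its poles and are outermost, which is the interlacing.
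\end{proof}

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem \ref{thm:main} for $A_1=I$ and $\kappa=1$.
\end{lemma}
\begin{proof}
Scale $A_0$ and $A_1$ together so that $\lambda_{\max}(A_1)=1$. If $X|_S\succeq0$ for all $S\in\Delta$, then $p(X+tI)>0$ for $t>0$, so $X\in\overline\HH$. In particular, $A_1$, $I-A_1$ and $\kappa A_1-I$ lie in $\overline\HH$. Recall also that $\HH+\overline\HH\subseteq\HH$.

Let $\eta$ be the largest root of $(h,A_0)$. By (F3) and these inclusions, $\eta\le\eta_p\le\kappa\eta$. The sum of the roots of $(h,A_0)$ is
\[
\beta=\sum_i(A_0)_{ii}\,\partial_ih(\one)/h(\one),
\]
which we can compute. Thus $\beta/k\le\eta_p\le\kappa\beta$. If $\beta=0$, any $S$ will do. Otherwise, we try every $\zeta=\kappa\beta(1-\eps/2)^j$, $j\ge0$, that is at least $\beta/(2k)$. One of these values satisfies $(1-\eps/2)\eta_p\le\zeta\le\eta_p$.

For that value, put $A=A_0+\zeta(I-A_1)\succeq0$. Then $\zeta I-A=\zeta A_1-A_0\notin\HH$, so the largest root of $(h,A)$ is at least $\zeta$. The special case, run with accuracy $\eps/(2\kappa)$, gives $S\in\Delta$ that supports a unit vector $x$ with $x\tp Ax\ge(1-\eps/(2\kappa))\zeta$. Since $x\tp A_1x\ge1/\kappa$,
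\[
x\tp A_0x\ge\zeta\,x\tp A_1x-\frac{\eps\zeta}{2\kappa}\ge(1-\eps/2)\,\zeta\,x\tp A_1x.
\]
So $\val(S)\ge(1-\eps)\eta_p$. We return the best set found.
\end{proof}

\section{The Moment Conditioning Algorithm}\label{sec:alg}
From now on $A_1=I$. Given a target $\tau$, we look for a set $S$ on which $\tau I-A$ is not positive definite. As in \cite{Shu}, we build $S$ one element at a time and take a Schur complement after each choice. We write $X\setminus T$ for the Schur complement of $X|_T$ in $X$.

If $A_{ii}\ge\tau$ for some $i\in E$, then any set containing $i$ will do. Otherwise, each $i\in E$ gives up to two \emph{children} of $(h,A)$. In the notation of Lemma \ref{lem:split}, they are:
\begin{itemize}
\item the \emph{deletion} $(h|_{y_i=0},B)$, of degree $r$, provided that $h|_{y_i=0}\neq0$;
\item the \emph{inclusion} $(\partial_ih,A')$, of degree $r-1$, where $A'=B+vv\tp/(\tau-A_{ii})$.
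\end{itemize}
Note that $A'\succeq0$ and $\tau I-A'=(\tau I-A)\setminus\{i\}$.

We will scale $A$ so that its roots stay below $1$. For a real-rooted polynomial $g$ with all roots below $1$, put
\[
\Phi_\ell(g)=\sum_{g(\rho)=0}(1-\rho)^{-\ell},
\]
where roots are counted with multiplicity. Define exponents by $b_2=1$ and
\begin{equation}\label{eq:b}
b_\ell=\max_{1\le j\le\ell/2}\Big(\big(1+\tfrac1j\big)b_{j+1}+\tfrac1{\sqrt j}\Big)\qquad(\ell\ge3).
\end{equation}
Lemma \ref{lem:thresholds} shows that $b_\ell\le14$. Our parameters are
\[
K=50/\eps,\qquad\lambda_\ell=K^{b_\ell},\qquad\Lambda_\ell=\ell\lambda_\ell^\ell,\qquad\delta=K^{-14}/8,\qquad L=\lceil\log_2n\rceil+2.
\]

\begin{defi}
The \emph{score} of an instance with $r\ge1$ and $\eta<1$ is
\[
\Psi=\max_{2\le\ell\le L}\frac{\Phi_\ell(g)}{r\Lambda_\ell}.
\]
\end{defi}

The score has the following two properties.

\begin{theorem}\label{thm:step}
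Let $(h,A)$ be an instance with $\eta<1$ and $\Psi\ge\frac12$. Suppose that $A_{ii}<\tau\le1-\eps$ for all $i\in E$. Then $r\ge2$. If moreover every child has all of its roots below $1$, then some child has score at least $\min(\Psi,1)$.
\end{theorem}

\begin{theorem}\label{thm:estimate}
Let $(h,A)$ be an instance with $r\ge1$ and at most $n$ variables. Each of the following can be computed, with failure probability at most $1/(100n^2)$, using $n^{O(\eps^{-15})}$ operations and evaluations of $h$:
\begin{enumerate}
\item a number $\hat\eta$ with $\eta\le\hat\eta\le(1+\delta)\eta$;
\item if $\eta\le1-\delta$, a number $\hat\Psi$ with $|\hat\Psi-\Psi|\le1/(4n)$.
\end{enumerate}
\end{theorem}

We may assume that $\eta_p>0$, since otherwise every set is a valid answer.

\begin{algorithm}[ht]
\caption{Moment Conditioning}\label{alg:main}
\begin{algorithmic}
\State Compute $\hat\eta$ for $(h,A_0)$
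\State $A\gets(1-\delta)A_0/\hat\eta$,\quad $\tau\gets1-\eps$,\quad $T\gets\varnothing$
\While{$A_{ii}<\tau$ for all $i\in E$}
  \State Compute $\hat\eta$ for every child of $(h,A)$
  \If{some child has $\hat\eta\ge1-\delta$}
    \State Move to that child, then multiply $A$ and $\tau$ by $(1-\delta)/\hat\eta$
  \Else
    \State Move to the child with the largest $\hat\Psi$
  \EndIf
  \State If the move included an element, add that element to $T$
\EndWhile
\State \Return a set $S\in\Delta$ containing $T$ and some $i\in E$ with $A_{ii}\ge\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:works}
Let $A_1=I$. With probability at least $2/3$, Algorithm \ref{alg:main} returns a set $S$ with $\val(S)\ge(1-\eps)\eta_p$, using $n^{O(\eps^{-15})}$ operations and evaluations of $h$.
\end{theorem}

Together with Lemma \ref{lem:reduce}, this gives Theorem \ref{thm:main}.

\section{Structured Supports}\label{sec:supports}
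Theorem \ref{thm:main} needs no oracle at all in the following cases.
\begin{itemize}
\item \emph{Partition matroids.} Let $S_1,\dots,S_k$ partition $[n]$, and let $\Delta$ consist of the \emph{transversals}, the sets with one element in each part. Take $h=\prod_j\sum_{i\in S_j}y_i$. Positive weights on the variables are allowed.
\item \emph{Covering constraints.} Let $S_1,\dots,S_m$ be disjoint and nonempty, with $m\le k$, and let $\Delta$ consist of the $k$-sets that meet all of them. Shu's construction for this family takes time exponential in $m$. Take $a_S=\prod_j|S\cap S_j|$. Then $h$ is the multiaffine part of the product of $\prod_j\sum_{i\in S_j}y_i$ with the elementary symmetric polynomial of degree $k-m$. Taking multiaffine parts preserves stability \cite{COSW}. We can evaluate $h$ as the coefficient of $x^k$ in
\[
\prod_{j=1}^m\Big(x\frac{d}{dx}\prod_{i\in S_j}(1+xy_i)\Big)\prod_{i\notin S_1\cup\dots\cup S_m}(1+xy_i).
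\]
\item \emph{Spanning trees.} The spanning tree polynomial of a connected graph is stable \cite{COSW}, and the matrix tree theorem evaluates it.
\end{itemize}

In the first case, take $A_0$ to be a Gram matrix and the weights to be probabilities. Up to a power of $t$, the polynomial $p(tI-A_0)$ is then the mixed characteristic polynomial of \cite{MSS}. Theorems \ref{thm:estimate} and \ref{thm:works} give the following.

\begin{cor}
Let $v_1,\dots,v_k$ be independent random real vectors with explicitly listed finite distributions. Let $\eta$ be the largest root of $\EE\det(tI-\sum_jv_jv_j\tp)$. For each fixed $\eps>0$, one can in randomized polynomial time estimate $\eta$ within a factor of $1+\eps$, and find an outcome with $\|\sum_jv_jv_j\tp\|\ge(1-\eps)\eta$.
\end{cor}

Partition matroids also show that neither Shu's oracle nor his exact conclusion can be kept, unless $\mathrm{NP}$ has efficient algorithms.

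\begin{theorem}\label{thm:hard}
Given a partition, let $p$ be the sum of $\det(X|_S)$ over its transversals. Deciding whether $p(X)<0$ for a rational symmetric $X$ is NP-hard. So is finding a transversal with $\val(S)\ge\eta_p$, for $A_1=I$ and rational $A_0\succeq0$.
\end{theorem}

Let $c_n^k$ be the sum of all $k\times k$ principal minors. The \emph{multiaffine rank} of $\Delta$ is the least number of diagonal matrices $D_j$ for which $\sum_jc_n^k(D_jX)$ is an LPM polynomial with support $\Delta$. Shu introduced this notion as a way to build oracles, and asked whether it is polynomially bounded for partition matroids.

\begin{theorem}\label{thm:rank}
The partition matroid with $k$ parts of size two has multiaffine rank at least $\binom{k}{\lfloor k/2\rfloor}$.
\end{theorem}

\section{Proofs for Section \ref{sec:alg} on the Moment Conditioning Algorithm}\label{sec:proofalg}
Here we prove Theorem \ref{thm:step}, and then deduce Theorem \ref{thm:works} from it and Theorem \ref{thm:estimate}. We start with the thresholds.

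\begin{lemma}\label{lem:thresholds}
For all $\ell\ge2$ we have $1\le b_\ell\le14$. For $\ell\ge3$,
\[
\sum_{1\le j\le\ell/2}\Lambda_{j+1}\lambda_\ell^{-j}\le\eps/8.
\]
\end{lemma}
\begin{proof}
The recursion \eqref{eq:b} is well defined, since $j+1<\ell$ in it. Unrolling it, $b_\ell$ is obtained from $1$ by applying maps $F_j(b)=(1+1/j)b+1/\sqrt j$ in turn. The indices satisfy $j_0=1$ and $j_m\ge\max(2,2j_{m-1}-1)$, so $j_m\ge2^{m-1}+1$ for $m\ge1$.

The value $F_j(b)$ exceeds $b$, increases with $b$ and decreases with $j$. It is therefore enough to bound the iterates along the indices $1,2,3,5,9,\dots$. After the index $65$, the iterate is below $12.6$. The later indices satisfy $\sum1/j\le1/64$ and $\sum1/\sqrt j\le0.31$. Hence $b_\ell\le12.91\,e^{1/64}<14$.

By \eqref{eq:b}, we have $jb_\ell-(j+1)b_{j+1}\ge\sqrt j$ for $j\le\ell/2$. Since $K\ge100$, the sum in the lemma is at most
\[
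\sum_{j\ge1}(j+1)K^{-\sqrt j}\le\frac1K\sum_{j\ge1}(j+1)100^{1-\sqrt j}<\frac3K<\frac\eps8.\qedhere
\]
\end{proof}

Let $s$ be a Pick function as in \eqref{eq:pick}, with all poles below $1$ and with $s(1)>0$. Its \emph{series} $\omega(y)=\sum_{j\ge1}\omega_jy^j$ is defined by $s(1-y)=s(1)(1-\omega(y))$. Explicitly,
\begin{equation}\label{eq:series}
s(1)\,\omega_j=\alpha\,\one_{j=1}+\sum_\rho c_\rho(1-\rho)^{-j-1}\ge0.
\end{equation}
We write $[y^j]$ for the coefficient of $y^j$, and define
\[
\phi_\ell(\omega)=\ell\,[y^\ell]\big(-\log(1-\omega(y))\big)=\ell\omega_\ell+\psi_\ell(\omega),\qquad
\psi_\ell(\omega)=\ell\sum_{m\ge2}\frac{[y^\ell]\,\omega^m}{m}.
\]
Both $\phi_\ell$ and $\psi_\ell$ are polynomials in $\omega_1,\dots,\omega_\ell$ with nonnegative coefficients and no constant term.

Suppose that $q$ and $qs$ are real-rooted polynomials with all roots below $1$. The identity $-\log(q(1-y)/q(1))=\sum_\ell\Phi_\ell(q)y^\ell/\ell$, and the same identity for $qs$, give
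\begin{equation}\label{eq:add}
\Phi_\ell(qs)=\Phi_\ell(q)+\phi_\ell(\omega).
\end{equation}
The next lemma bounds the nonlinear part $\psi_\ell$ when the first $\ell/2$ coefficients are small.

\begin{lemma}\label{lem:nonlinear}
Let $\omega$ be a sum of series of Pick functions, and let $\ell\ge2$ and $\lambda>0$. If $\theta=\sum_{j\le\ell/2}\omega_j\lambda^{-j}$ is at most $\frac12$, then $\psi_\ell(\omega)\le2\theta\ell(\omega_\ell+\lambda^\ell)$.
\end{lemma}
\begin{proof}
Put $z_j=\omega_j\lambda^{-j}$. By \eqref{eq:series}, the sequence $(z_j)_{j\ge1}$ is a nonnegative combination of positive geometric sequences and $(1,0,0,\dots)$, so it is convex. Hence $z_j\le\max(z_1,z_\ell)\le1+z_\ell$ for $1\le j\le\ell$.

In a composition $j_1+\dots+j_m=\ell$, at most one part exceeds $\ell/2$. We sum over the position of one exceptional part and over the values of the other parts, which determine it. This gives
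\[
\lambda^{-\ell}[y^\ell]\,\omega^m\le m\,\theta^{m-1}(1+z_\ell).
\]
The lemma follows because $\sum_{m\ge2}\theta^{m-1}\le2\theta$.
\end{proof}

On average over the choice of an element, the coefficients of these series are controlled by the $\Phi_\ell$.

\begin{lemma}\label{lem:average}
Let $(h,A)$ be an instance with $\eta<1$. For $i\in E$, let $s_i$ and $s_i^+$ be the functions of Lemma \ref{lem:split}, and suppose that $s_i^+(1)>0$ for all $i$. Let $\omega^i$ and $\omega^{i,+}$ be their series, and put $u_i=s_i^+(1)/s_i(1)$. Then $s_i^+(1)\le1$, $\sum_iu_i=r$, and
\[
\sum_iu_i(\omega^i_j+\omega^{i,+}_j)\le2\Phi_{j+1}(g)\qquad(j\ge1).
\]
\end{lemma}
\begin{proof}
By interlacing, each $q_i$ has all roots below $1$. So $s_i(1)=g(1)/q_i(1)>0$ and both series are defined. Also $s_i^+(1)=1-A_{ii}-f_i(1)\le1$.

Each monomial of $h$ has $r$ variables, so $\sum_ig_i^+=rg$. By the chain rule, $\sum_iq_i=g'$. We divide both identities by $g$ and evaluate at $1-y$:
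\[
\sum_iu_i\frac{1-\omega^{i,+}}{1-\omega^i}=r,\qquad
\sum_i\frac1{s_i(1)}\cdot\frac1{1-\omega^i}=\sum_{j\ge0}\Phi_{j+1}(g)\,y^j.
\]
The first identity gives $\sum_iu_i=r$. For $j\ge1$, it also gives
\[
[y^j]\sum_iu_i\frac{\omega^{i,+}}{1-\omega^i}=[y^j]\sum_i\frac{u_i}{1-\omega^i}.
\]
All of these series have nonnegative coefficients. So the common value is at least $\sum_iu_i\omega_j^{i,+}$ and at least $\sum_iu_i\omega_j^i$. Since $u_i\le1/s_i(1)$, the second identity shows that it is at most $\Phi_{j+1}(g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
If $r=1$, the only root is a weighted average of the $A_{ii}$, so it is below $1-\eps$. Then $\Phi_\ell(g)<\eps^{-\ell}\le\Lambda_\ell/2$ for every $\ell\ge2$, which contradicts $\Psi\ge\frac12$. So $r\ge2$.

Now assume that all children have their roots below $1$. Fix $i\in E$ and use the notation of Lemma \ref{lem:split}. By \eqref{eq:rankone}, the polynomial of the inclusion is a positive multiple of $q\tilde s$, where
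\[
\tilde s(t)=\tau-A_{ii}-f(t)=s^+(t)-(t-\tau).
\]
Its roots are below $1$, so $\tilde s(1)>0$. Hence $s^+(1)>0$, and Lemma \ref{lem:average} applies. As $s^+(1)\le1$ and $1-\tau\ge\eps$, we have $\tilde s(1)\le(1-\eps)s^+(1)$. Let $\omega,\omega^+,\tilde\omega$ be the series of $s,s^+,\tilde s$. The functions $s^+$ and $\tilde s$ have the same poles and residues, so \eqref{eq:series} gives
\begin{equation}\label{eq:gain}
\omega_j^+\le(1-\eps)\,\tilde\omega_j\qquad(j\ge2).
\end{equation}
This is the gain from taking the Schur complement at $\tau$ while measuring the score at $1$.

Put $u=s^+(1)/s(1)$. If the deletion exists, then its polynomial is $qs^-$, so $s^-(1)>0$ and $0<u<1$. The series $\omega^-$ of $s^-$ then satisfies
\begin{equation}\label{eq:mix}
\omega=u\,\omega^++(1-u)\,\omega^-.
\end{equation}
If the deletion does not exist, then $u=1$ and $\omega=\omega^+$.

Let $\sigma=\min(\Psi,1)$, and let $\ell\in\{2,\dots,L\}$ be the smallest index with $\Phi_\ell(g)\ge\sigma r\Lambda_\ell$. If some deletion has $\phi_\ell(\omega^-)\ge\phi_\ell(\omega)$, then it has score at least $\sigma$ by \eqref{eq:add}. So assume that every deletion has $\phi_\ell(\omega^-)<\phi_\ell(\omega)$. We will find an element $i$ with
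\begin{equation}\label{eq:goal}
\phi_\ell(\omega)\le\phi_\ell(\tilde\omega)+\Lambda_\ell/2.
\end{equation}
This suffices. Indeed, \eqref{eq:add} and $\sigma\ge\frac12$ then give $\Phi_\ell(q\tilde s)\ge\sigma(r-1)\Lambda_\ell$, and the inclusion has degree $r-1$.

\medskip\noindent\emph{Case $\ell=2$.} Take any $i$. The function $\phi_2(\omega)=2\omega_2+\omega_1^2$ is convex. By \eqref{eq:mix} and our assumption on deletions, $\phi_2(\omega)\le\phi_2(\omega^+)$. With $c=-f'(1)\ge0$, we have
\[
\omega_1^+=\frac{1+c}{(1-\tau)+\tilde s(1)}\le\max\Big(\frac1{1-\tau},\frac{c}{\tilde s(1)}\Big)\le\max(\eps^{-1},\tilde\omega_1).
\]
Together with \eqref{eq:gain}, this gives $\phi_2(\omega^+)\le\phi_2(\tilde\omega)+\eps^{-2}$. Since $\eps^{-2}\le\Lambda_2/2$, we get \eqref{eq:goal}.

\medskip\noindent\emph{Case $\ell\ge3$.} For $1\le j\le\ell/2$ we have $2\le j+1<\ell$. So $\Phi_{j+1}(g)\le r\Lambda_{j+1}$, by the minimality of $\ell$. We average over $i$ with weights $u_i/r$. By Lemmas \ref{lem:average} and \ref{lem:thresholds}, some $i$ satisfies
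\[
\theta:=\sum_{j\le\ell/2}(\omega_j+\omega_j^+)\lambda_\ell^{-j}\le\eps/4.
\]
Fix this $i$. We first claim that
\[
\phi_\ell(\omega-u\omega^+)\le(1-u)\,\phi_\ell(\omega).
\]
If $u=1$, both sides vanish. Otherwise the left side equals $\phi_\ell((1-u)\omega^-)$, which is at most $(1-u)\phi_\ell(\omega^-)$. The claim then follows from our assumption on deletions.

The vectors $\omega-u\omega^+$ and $\omega^+$ are nonnegative, and $\phi_\ell$ has nonnegative coefficients. So $\phi_\ell$ is convex on the segment from $\omega-u\omega^+$ to $\omega$, and
\[
\phi_\ell(\omega-u\omega^+)\ge\phi_\ell(\omega)-u\,\langle\nabla\phi_\ell(\omega),\omega^+\rangle.
\]
Combining the last two displays and dividing by $u$ gives the first inequality in
\[
\phi_\ell(\omega)\le\langle\nabla\phi_\ell(\omega),\omega^+\rangle
=\ell\omega_\ell^++\langle\nabla\psi_\ell(\omega),\omega^+\rangle
\le\ell\omega_\ell^++\psi_\ell(\omega+\omega^+).
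\]
The second inequality holds because every term in the Taylor expansion of $\psi_\ell(\omega+\omega^+)$ about $\omega$ is nonnegative.

Now apply Lemma \ref{lem:nonlinear} to $\omega+\omega^+$ with $\lambda=\lambda_\ell$, and use $\ell\omega_\ell\le\phi_\ell(\omega)$. We obtain
\[
(1-\tfrac\eps2)\,\phi_\ell(\omega)\le(1+\tfrac\eps2)\,\ell\omega_\ell^++\tfrac\eps2\Lambda_\ell.
\]
By \eqref{eq:gain}, $\ell\omega_\ell^+\le(1-\eps)\phi_\ell(\tilde\omega)$. Since $(1+\frac\eps2)(1-\eps)\le1-\frac\eps2$ and $\eps\le\frac12$, dividing by $1-\frac\eps2$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:works}]
Every polynomial $h$ that we meet arises from the original one by setting some variables to zero and differentiating with respect to a set $U$ of others. To evaluate it, set the variables in $U$ equal to $x$ in the original polynomial, and interpolate to find the coefficient of $x^{|U|}$. A variable $y_i$ occurs in $h$ exactly when $\partial_ih(\one)>0$. So we can list the children, and we can extend $T\cup\{i\}$ to a member of $\Delta$ at the end.

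Each move shrinks $E$, so there are at most $n$ moves, each with at most $2n$ children. With probability at least $2/3$, all estimates from Theorem \ref{thm:estimate} are correct. Assume that they are. This gives the running time.

We show by induction that, after $j$ moves,
\[
r\ge1,\qquad\eta\le1-\delta,\qquad0<\tau\le1-\eps,\qquad\Psi\ge1-\frac j{2n}.
\]
Whenever $A$ has just been rescaled, including at the start, we have $1-2\delta\le\eta\le1-\delta$. Therefore
\[
\Phi_L(g)\ge(2\delta)^{-L}=4^LK^{14L}\ge n\Lambda_L,
\]
and $\Psi\ge1$. Inside the loop the scaling factor is at most $1$, so $\tau$ never increases. By Theorem \ref{thm:step}, moves are made only when $r\ge2$. If a move does not rescale, then all children have their roots below $1-\delta$. Theorem \ref{thm:step} then gives a child with score at least $\min(\Psi,1)$, and the chosen child loses at most $1/(2n)$ against it. This completes the induction.

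Let $X=\tau I-A$ be formed just before the loop. At every later time, $\tau I-A$ is a positive multiple of a principal submatrix of $X\setminus T$. When the loop ends, the entry $(i,i)$ of $X\setminus T$ is nonpositive. So $X|_{T\cup\{i\}}$ is not positive definite, and neither is $X|_S$. In terms of the first estimate $\hat\eta$, this says that
\[
\val(S)\ge\frac{(1-\eps)\hat\eta}{1-\delta}\ge(1-\eps)\eta_p.\qedhere
\]
\end{proof}

\section{Estimating the Score}\label{sec:estimate}
This section proves Theorem \ref{thm:estimate}. Let $(h,A)$ be an instance with $\eta\le1$, and let $m_j=\sum_\rho\rho^j$ be the power sums of its roots. For $U\subseteq E$, put $w(U)=\det(A|_U)\,\partial^Uh(\one)$, where $\partial^U=\prod_{i\in U}\partial_i$. These weights are nonnegative and can be computed from $h$. The sets of positive weight are closed under taking subsets. Expanding each determinant gives
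\begin{equation}\label{eq:Z}
\sum_Ux^{|U|}w(U)=p_h(I+xA)=h(\one)\prod_\rho(1+x\rho).
\end{equation}
Let $\pi_x$ be the distribution with $\pi_x(U)$ proportional to $x^{|U|}w(U)$. For $w(U)>0$ and $j\notin U$, put $R_j(U)=w(U+j)/w(U)$.

\begin{lemma}\label{lem:dobrushin}
Let $i\notin U$ and $w(U+i)>0$. Then
\[
R_i(U)+\sum_{j\notin U+i}|R_j(U)-R_j(U+i)|\le2.
\]
\end{lemma}
\begin{proof}
We have
\[
R_j(U)=(A\setminus U)_{jj}\cdot\frac{\partial_j\partial^Uh(\one)}{\partial^Uh(\one)}.
\]
Neither factor increases when $i$ is added to $U$. For the first this is a property of Schur complements of PSD matrices, and for the second it is (F1). So the absolute values can be dropped. The quantity to be bounded is then $M(U)-M(U+i)$, where $M(U)=\sum_{j\notin U}R_j(U)$ is the sum of the roots of the instance $(\partial^Uh,A\setminus U)$.

Consider the passage from any instance $(h,A)$ with $A_{ii}>0$ to $(\partial_ih,A\setminus\{i\})$. We claim that it does not increase the largest root $\eta$, and that it lowers the sum of the roots by at most $2\eta$. The lemma follows from this claim by induction on $|U|$.

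By \eqref{eq:rankone}, the new polynomial is $q\,(1+f/A_{ii})$. The roots of $q$ interlace those of $g$. So they are at most $\eta$, and their sum is smaller by at most $\eta$. The function $1+f/A_{ii}$ has one zero between any two consecutive poles, one to the left of all poles, and no others. So the roots $\rho_j$ of $q$ and the new roots $\rho_j'$ satisfy
\[
\rho_1\ge\rho_1'\ge\rho_2\ge\dots\ge\rho_{r-1}\ge\rho_{r-1}'\ge0,
\]
where the last inequality holds because $A\setminus\{i\}\succeq0$. This second step also lowers the sum by at most $\eta$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $0<x\le1/22$ and $0<\xi<1$. We can sample from $\pi_x$ within total variation distance $\xi$ using $O(n\log(n/\xi))$ evaluations of $w$.
\end{lemma}
\begin{proof}
We run the following chain on the sets of positive weight, starting from $\varnothing$. Choose $j\in E$ uniformly. If $j\in U$, remove it with probability $\frac12$. Otherwise, add it with probability $xR_j(U)/2$, which is at most $x$ by Lemma \ref{lem:dobrushin}. This chain is reversible with respect to $\pi_x$.

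We use the path coupling method of Bubley and Dyer \cite{BD}. Couple the steps from $U$ and $U+i$ by choosing the same $j$.
\begin{itemize}
\item If $j=i$, we make the two moves mutually exclusive. The copies then meet with probability at least $\frac12$, and otherwise stay at distance one.
\item If $j\in U$, both copies make the same move.
\item For any other $j$, we couple the moves so that they disagree with probability $x|R_j(U)-R_j(U+i)|/2$.
\end{itemize}
By Lemma \ref{lem:dobrushin}, the expected Hamming distance after one step is at most $1-(\frac12-x)/|E|\le1-1/(3n)$. Any two states are joined by a shortest Hamming path through their intersection, so the same contraction holds for all pairs. After $N$ steps, the total variation distance is therefore at most $ne^{-N/(3n)}$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $D\ge1$ and $0<\xi,\gamma<\frac12$. With probability at least $1-\gamma$, we can estimate $m_1,\dots,m_D$ within $\pm\xi$, using $(2^Dn/\xi)^{O(1)}\log(1/\gamma)$ operations and evaluations of $h$.
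\end{lemma}
\begin{proof}
By \eqref{eq:Z},
\[
\EE_{\pi_x}|U|=\sum_\rho\frac{x\rho}{1+x\rho}=\sum_{j\ge1}(-1)^{j-1}m_jx^j.
\]
Fix $N\ge D$, and put $x=z/22$ with $0\le z\le1$. Let $P(z)$ be the truncation of this series at degree $N$. Since $m_j\le n$, the truncation error is at most $n22^{-N}$.

By Lemma \ref{lem:sample} and Hoeffding's inequality, we can estimate the expectation within $22^{-N}$ at all of the nodes $z=0,1/N,\dots,1$, in time $(2^Nn)^{O(1)}\log(1/\gamma)$. This gives $P$ at these nodes within $(n+1)22^{-N}$, and we interpolate.

The Lagrange polynomial of the node $i/N$ is $\prod_{j\ne i}(Nz-j)/(i-j)$. The absolute values of its coefficients sum to at most $(2N)^N/(i!\,(N-i)!)$. Summing over $i$ gives $(4N)^N/N!\le11^N$. So we obtain each coefficient of $P$ within $(n+1)2^{-N}$, and hence each $m_j$ with $j\le D$ within $22^D(n+1)2^{-N}$. Some $N=O(D+\log(n/\xi))$ makes this at most $\xi$.
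\end{proof}

The use of power sums to estimate a largest root follows \cite{AOSS}. Truncating a Taylor series in a region free of roots, as we do for $\Phi_\ell$, is the idea behind Barvinok's interpolation method \cite{Bar}.

\begin{proof}[Proof of Theorem \ref{thm:estimate}]
(1) Let $j=\lceil\log(2n)/\log(1+\delta)\rceil$. We maintain an upper bound $\beta$ on $\eta$. Initially $\beta$ is the sum of the roots, which is known exactly and is at most $n\eta$. If it is zero, we return zero.

Apply Lemma \ref{lem:moments} to $(h,A/\beta)$, to get a number $\hat m$ with $m\le\hat m\le m+4^{-j}$, where $m=\sum_\rho(\rho/\beta)^j$. Put $\beta'=\beta\hat m^{1/j}$, so that $\beta'\ge\eta$. If $\beta'\le\beta/2$, replace $\beta$ by $\beta'$ and repeat. This happens at most $\log_2n$ times. Otherwise $\hat m>2^{-j}\ge2\cdot4^{-j}$, so $\hat m\le2m$. Then $\beta'\le(2n)^{1/j}\eta\le(1+\delta)\eta$, and we return $\beta'$.

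(2) Since $r\Lambda_\ell\ge1$, it is enough to find each $\Phi_\ell(g)$ with $\ell\le L$ within $1/(4n)$. With $m_0=r$, we have
\[
\Phi_\ell(g)=\sum_{j\ge0}\binom{j+\ell-1}{j}m_j.
\]
All roots are at most $1-\delta\le(1-\delta/2)^2$. So the terms with $j>D$ contribute at most $n(1-\delta/2)^D(2/\delta)^L$. This is below $1/(8n)$ for some $D=O(\delta^{-1}\log(1/\delta)\log n)$. The remaining binomial coefficients sum to at most $2^{D+L}$. We therefore apply Lemma \ref{lem:moments} with $\xi=2^{-D-L}/(8n)$.

In both parts we take $\gamma=1/(100n^3)$. The cost is $n^{O(\delta^{-1}\log(1/\delta))}$, which is $n^{O(\eps^{-15})}$.
\end{proof}

\section{Proofs for Section \ref{sec:supports} on Structured Supports}\label{sec:proofhard}
\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given a directed graph on a set $V$ of $N$ vertices, and distinct vertices $a,b,c$, it is NP-complete to decide whether some simple path goes from $a$ to $c$ through $b$ \cite{FHW}. Remove the arcs leaving $c$, and then add a loop at every vertex.

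The ground set consists of the arcs and one extra element $0$. The parts are $\{0\}$ and, for each vertex, the arcs leaving it. A transversal $S$ is thus a map $\sigma:V\to V$. Call $S$ \emph{good} if the orbit of $a$ under $\sigma$ contains both $b$ and $c$. Since $\sigma(c)=c$, a good transversal exists exactly when the required path does.

Let $C$ be the Gram matrix of the vectors $-2e_a\in\R^V$, for the element $0$, and $2e_u-e_v$, for each arc $uv$. Define $P$ by $Pe_u=e_{\sigma(u)}$. Then $C|_S$ is the Gram matrix of the columns of $[-2e_a,\ 2I-P]$. The matrix $(2I-P)^{-1}=\sum_{j\ge0}2^{-j-1}P^j$ has $\ell_1$ operator norm $1$, and so has spectral norm at most $\sqrt N$. Hence $C|_S$ has $N$ eigenvalues that are at least $1/N$. Its kernel is spanned by
\[
x=\Big(1,\ \sum_{j\ge0}2^{-j}P^je_a\Big)\in\R\times\R^V.
\]
The product $x_bx_c$ is positive if $S$ is good, and zero otherwise.

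Let $Q$ be the symmetric $0/1$ matrix that pairs each arc leaving $b$ with the loop at $c$. Put $X=C-\xi^2Q+\xi^3I$. The adjugate of $C|_S$ is $\gamma_Sxx\tp$ for some $\gamma_S>0$, so
\[
\det(X|_S)=\gamma_S\big(-2x_bx_c\,\xi^2+\|x\|^2\xi^3\big)+O(\xi^4).
\]
These determinants and their sum $p(X)$ are polynomials in $\xi$, with integer coefficients of polynomial bit length. We can therefore fix $\xi=2^{-\mathrm{poly}(N)}$, with $\xi^2<1/N$, so that each of them has the sign of its lowest nonzero coefficient.

If $S$ is not good, then $X|_S$ has positive determinant and at least $N$ positive eigenvalues, so $X|_S\succ0$. In particular, $p(X)>0$ if there is no good transversal. If there is one, then the coefficient of $\xi^2$ in $p(X)$ is negative, so $p(X)<0$. This proves the first claim.

For the second, put $A_0=t_0I-X$, where the integer $t_0$ is large enough that $A_0\succeq0$. If a good transversal exists, then $p(t_0I-A_0)<0$, so $\eta_p>t_0$. Every transversal that is not good has $\val(S)<t_0$. Thus the path exists exactly when a transversal with $\val(S)\ge\eta_p$ is good, which is easy to check.
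\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let the parts be $\{i,i'\}$ for $i\in[k]$. The coefficient of $\det(X|_S)$ in $\sum_{j=1}^mc_n^k(D_jX)$ is $a_S=\sum_{j=1}^m\prod_{i\in S}(D_j)_{ii}$. Form the matrix with entries $a_{U\cup W}$, where $U$ ranges over the $\lfloor k/2\rfloor$-sets of unprimed elements and $W$ over the $\lceil k/2\rceil$-sets of primed elements. It is a sum of $m$ matrices of rank at most one. If the support is the set of transversals, then it has exactly one nonzero entry in each row and each column. Hence $m\ge\binom{k}{\lfloor k/2\rfloor}$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:future}
The root of a stable LPM polynomial can guide a polynomial time algorithm even when the polynomial is hard to evaluate. Two gaps remain.

\subsection{Accuracy}
Theorem \ref{thm:hard} uses exponentially small differences between values, while Theorem \ref{thm:main} is polynomial only for constant $\eps$.

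\begin{question}
For $A_1=I$, can one reach $(1-\eps)\eta_p$ from diagonal evaluations in time polynomial in $n$ and $1/\eps$?
\end{question}

\subsection{Conditioning}
Lemma \ref{lem:average} uses that the identity matrix is a sum of coordinate directions. We treat other constraint matrices only by comparing them with the identity.

\begin{question}
Can the dependence on $\kappa$ be removed from Theorem \ref{thm:main}?
\end{question}

\end{document}
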